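\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\vb}{\vspace{3mm}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eq}{\mathscr{E}}
\newcommand{\Pp}{\mathscr{P}}
\newcommand{\Ds}{\mathscr{D}}
\newcommand{\Fb}{\bar F}
\newcommand{\Fe}{\bar F^{\,\rm e}}

\title{Equilibria and global convergence\\ for multipath routing with peak rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the fluid model of coordinated multipath routing in
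which the utility-maximizing rates are truncated at peak rates. Lilienthal and
Mandjes proved that it has a unique equilibrium point if routes have length
one, all users have the same utility, flow sizes are exponential, and the load
is stable and generic. We allow arbitrary routes, arbitrary flow sizes with
finite mean, and user-dependent smooth, strictly concave utilities with
infinite slope at zero. First we determine all equilibrium points, and give a
necessary and sufficient condition for uniqueness. Then we prove that for
every stable load the equilibrium set attracts every solution. If flow sizes
have finite variance and the initial work is finite, each solution converges
to a single point, even when there is a continuum of equilibria; in the
Markovian model it does so exponentially fast. An example shows that without
these moment conditions a solution may oscillate forever.
\end{abstract}

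\section{Introduction}

Under {\it multipath routing} a transfer draws bandwidth from several routes
at once, so that spare capacity in one part of a network can relieve
congestion in another. A single transfer cannot profit from this without
limit, because its access line imposes a {\it peak rate}. This paper is about
the long-run behavior of large networks with both features. At which
populations is such a network in balance, when is there only one such
population, and does the network actually get there?

In the model we study, rates are first allocated so as to maximize total
utility, and then truncated at the peak rates. It is due to Ayesta and Mandjes
\cite{AM}, who found the equilibrium point of its fluid limit for a single
link and for the linear network. Lilienthal and Mandjes \cite{LM} introduced
the multipath version, building on the model of Key and Massouli\'e \cite{KM},
which has streaming traffic in place of peak rates. Their Theorem~5.1 concerns
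routes of length one, a common utility function and exponential flow sizes. It
says that if the load is stable and avoids certain hyperplanes, then there is
exactly one equilibrium point, which a finite algorithm finds. They observe
that uniqueness can fail on these hyperplanes. Convergence to the equilibrium
point is not addressed.

In a related model, Reed and Zwart \cite{RZ} make the peak rates constraints
of the utility maximization, and let flows be impatient. Remerova, Reed and
Zwart \cite{RRZ} extend that model to general flow sizes. They prove
convergence to the fixed point provided that it is unique and that the network
is {\it monotone}, meaning that additional flows never raise the rate of any
flow. Monotonicity already fails for two links in series with cross traffic on
each. For $\alpha$-fair networks with general flow sizes and without peak
rates, the subcritical fluid model is treated by Paganini {\it et al.}\
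\cite{PTFA} and Fu and Williams \cite{FW1}, and the critical one in
\cite{FW2}.

\vb

Our first contribution is a description of all equilibrium points, for
arbitrary routes, user-dependent utilities satisfying (\ref{U}) below, and
every load (Theorem~\ref{thmeq}). They are in one-to-one correspondence with
the points of an explicit polyhedron of prices. This identifies exactly the
loads for which the equilibrium point is unique whatever the peak rates are.
The idea of rewriting a fixed-point equation as a concave program is that of
Borst, Egorova and Zwart \cite{BEZ}, and is also used in \cite{RRZ}. In our
model the program determines only the bandwidths, and the populations have to
be recovered from its multipliers.

The second and main contribution is global convergence
(Theorem~\ref{thmconv}). For every stable load and all flow-size distributions
with finite mean, every solution approaches the equilibrium set. Neither
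monotonicity nor uniqueness is needed. Under finite variance and finite
initial work every solution has a limit, and for the differential equation
of \cite{LM} the limit is approached exponentially fast. The proof rests on a
Lyapunov functional that compares the present total utility with the utility
that the same flows had {\it when they arrived}. It can be seen as a version
with memory of the function that Massouli\'e \cite{Mas} used for proportional
fairness; functionals with memory go back to Bramson \cite{Br}. To single out
one limit we use a second functional, modeled on those of
\cite{PTFA,FW1,FW2}.

Finally we return to routes of length one. There we find all equilibrium
points by a finite procedure, including at the loads excluded in \cite{LM},
and we show that the exponents in our two moment conditions cannot both be
lowered. As in \cite{LM}, our object is the fluid model itself; we do not
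prove that the scaled stochastic network converges to it.

\vb

{\it Section 2} defines the rate allocation and the fluid model. The
equilibrium points are determined in {\it Section 3}, and {\it Section 4} is
devoted to convergence. {\it Section 5} treats routes of length one. Three
technical lemmas are proved in the appendix.

\section{Definitions and preliminaries}

We begin with the allocation for a fixed population, and then let the
population evolve. Products of vectors and inequalities between them are
coordinatewise, $p\cdot\Lambda$ is the inner product, and $|\cdot|$ is the
$\ell^1$-norm.

\subsection{Rate allocation, prices}

There are finitely many resources $j\in J$, with capacities $C_j>0$, and
finitely many flow types $i\in I$. Type $i$ has a non-empty set $R(i)$ of
routes, each a non-empty subset of $J$. The {\it capacity region} $K$ consists
of the vectors $\Lambda\in\R^I$ that have a {\it split}
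$\Lambda_i^\gamma\ge0$ with
\[
\sum_{\gamma\in R(i)}\Lambda_i^\gamma=\Lambda_i\quad(i\in I),\qquad
\sum_{i\in I}\;\sum_{\gamma\in R(i):\,j\in\gamma}\Lambda_i^\gamma\le C_j
\quad(j\in J).
\]
It is a polytope, it contains a strictly positive vector, and
$0\le\Lambda'\le\Lambda\in K$ implies $\Lambda'\in K$. The {\it prices} that
support $\Lambda\in K$ form the cone
\[
N(\Lambda):=\{p\in\R^I:\ p\cdot\Lambda'\le p\cdot\Lambda
\mbox{ for all }\Lambda'\in K\}.
\]
If $\Lambda$ is strictly positive, then $N(\Lambda)\subseteq\R_+^I$.

Throughout the paper the utility functions satisfy
\begin{equation}\label{U}
U_i\in C^2(0,\infty),\qquad U_i'>0,\qquad U_i''<0,\qquad U_i'(0+)=\infty,
\end{equation}
and $U_i(0):=U_i(0+)\ge-\infty$. This includes weighted $\alpha$-fairness,
with an exponent $\alpha\in(0,\infty)$ that may depend on the type. It also
includes the setting of \cite{LM}: for routes of length one and a common
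utility the allocation does not depend on that utility \cite[Section~2.1]{LM},
so one may take $U_i=\log$.

For $n\in(0,\infty)^I$ let
\begin{equation}\label{num}
W(n):=\max_{\Lambda\in K}\sum_{i\in I}n_iU_i(\Lambda_i/n_i),
\end{equation}
let $\Lambda(n)$ be the maximizer, and put $x_i(n):=\Lambda_i(n)/n_i$. The
maximizer is unique by strict concavity, and strictly positive because
$U_i'(0+)=\infty$. Hence, for strictly positive $n$ and $x$,
\begin{equation}\label{opt}
x=x(n)\quad\Longleftrightarrow\quad
nx\in K\ \mbox{ and }\ (U_i'(x_i))_{i\in I}\in N(nx).
\end{equation}
We also need the functions $h_i(x):=U_i(x)-xU_i'(x)$. They are strictly
increasing, as $h_i'(x)=-xU_i''(x)>0$. The following standard facts are proved
in the appendix.

\begin{lemma}\label{lemreg}
On $(0,\infty)^I$ the map $x(\cdot)$ is locally Lipschitz, and $W$ is
continuously differentiable with $\partial W/\partial n_i=h_i(x_i(n))$.
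\end{lemma}

\subsection{The fluid model}

Flows of type $i$ arrive at rate $\lambda_i>0$. Their sizes are distributed as
a random variable $B_i>0$ with mean $1/\mu_i<\infty$. We write
\[
\rho_i:=\lambda_i/\mu_i,\qquad \Fb_i(y):=\mathbb{P}(B_i>y),\qquad
\Fe_i(y):=\mu_i\int_y^\infty\Fb_i(\sigma)\,d\sigma .
\]
Type $i$ has peak rate $r_i\in(0,\infty)$, so its flows are served at rate
$s_i(n):=\min\{x_i(n),r_i\}$.

An {\it initial state} consists of continuous non-increasing functions
$\zeta_i:\R_+\to\R_+$ that vanish at infinity. Here $\zeta_i(y)$ is the mass
of initial flows of type $i$ whose residual size exceeds $y$, so that
$\int_0^\infty\zeta_i$ is the initial work of that type.

\begin{definition}
A \emph{solution} is a continuous function $n:\R_+\to\R_+^I$, strictly
positive for $t>0$, such that for some initial state and all $i$ and $t$
\begin{equation}\label{fluid}
n_i(t)=\zeta_i(S_i(t))+\lambda_i\int_0^t\Fb_i(S_i(t)-S_i(\tau))\,d\tau,
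\qquad S_i(t):=\int_0^ts_i(n(\tau))\,d\tau .
\end{equation}
\end{definition}

These are the usual fluid equations for general flow sizes, cf.\
\cite[Section~3]{RRZ}. In the {\it Markovian case}, where
$\Fb_i(y)=e^{-\mu_iy}$ and $\zeta_i(y)=n_i(0)e^{-\mu_iy}$, they are the
integrated form of the equation of \cite{AM,LM},
\begin{equation}\label{ode}
n_i'(t)=\lambda_i-\mu_in_i(t)\min\{x_i(n(t)),r_i\}.
\end{equation}
The residual sizes at time $t$ are described by
\[
\zeta_i^t(y):=\zeta_i(y+S_i(t))
+\lambda_i\int_0^t\Fb_i(y+S_i(t)-S_i(\tau))\,d\tau .
\]

\begin{lemma}\label{lemex}
Every initial state admits a solution. If $n$ is a solution and $t>0$, then
$\zeta^t$ is an initial state and $n(t+\cdot)$ is a solution for it. If
$\zeta_i$ is integrable, then so is $\zeta_i^t$.
\end{lemma}

The proof is in the appendix. Our results hold for every solution, so we do
not need solutions to be unique. The set of {\it equilibrium points} is
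\[
\Eq:=\{n\in(0,\infty)^I:\ n_is_i(n)=\rho_i\mbox{ for all }i\in I\}.
\]
These are exactly the constant solutions: in one direction let $t\to\infty$ in
(\ref{fluid}), and in the other take $\zeta_i=n_i\Fe_i$. We call the load
$\rho$ {\it stable} if it lies in the interior of $K$. Equivalently, it has a
split that keeps every resource strictly below its capacity, which is the
stability condition of \cite{KM,LM}.

\section{Equilibrium points in general networks}

In this section we determine $\Eq$. The clusters and cuts on which \cite{LM}
relies are specific to routes of length one, and we work with prices instead.
Call $\Lambda\in K$ {\it efficient} if $K$ contains no other vector
$\Lambda'\ge\Lambda$. The next notion depends on $K$ only, and not on the
utilities or the peak rates.

\begin{definition}
A load $\rho\in K$ is \emph{degenerate} if there are an efficient
$\Lambda\ge\rho$ and a vector $d\ne0$ in the linear span of $N(\Lambda)$ such
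that $d_i=0$ whenever $\Lambda_i>\rho_i$.
\end{definition}

Put $b_i:=\rho_i/r_i$. For $\rho\in K$ let $\hat\Lambda$ be the unique
solution of
\begin{equation}\label{prog}
\mbox{Maximize}\quad\sum_{i\in I}b_iU_i(\Lambda_i/b_i)\qquad
\mbox{s.t.}\quad\Lambda\in K,\quad\Lambda\ge\rho .
\end{equation}
Let $I^*:=\{i:\hat\Lambda_i>\rho_i\}$ and $a_i:=U_i'(\hat\Lambda_i/b_i)$, and
define the polyhedron
\[
\Pp:=\{p\in N(\hat\Lambda):\ p\ge a,\ \ p_i=a_i\mbox{ for }i\in I^*\}.
\]

\begin{theorem}\label{thmeq}
Consider a network with arbitrary routes, and utilities satisfying (\ref{U}).
If $\rho\notin K$, there is no equilibrium point. If $\rho\in K$, the
following holds.
\begin{enumerate}
\item $\Pp$ is non-empty, and
$\hat n_i=\hat\Lambda_i/(U_i')^{-1}(p_i)$ defines a homeomorphism from $\Pp$
onto $\Eq$. In particular, the equilibrium point is unique if and only if
$\Pp$ is a single point. At every $\hat n\in\Eq$ we have
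$\Lambda(\hat n)=\hat\Lambda$, and $x_i(\hat n)>r_i$ exactly for $i\in I^*$.
\item $\Eq$ is compact if and only if $\rho$ is stable.
\item The equilibrium point is unique for every choice of peak rates if and
only if $\rho$ is not degenerate. The degenerate loads lie in a finite union
of hyperplanes.
\end{enumerate}
\end{theorem}

\begin{remark}
No list of the facets of $K$ is required. By linear programming duality,
$p\in N(\hat\Lambda)$ if and only if there is a $\pi\in\R_+^J$ with
$p\cdot\hat\Lambda=\pi\cdot C$ and $p_i\le\sum_{j\in\gamma}\pi_j$ for all $i$
and $\gamma\in R(i)$. Given $\hat\Lambda$, uniqueness is therefore decided by
$2|I|$ linear programs of the size of the network.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thmeq}]
1.~Let $g_i(x):=\max\{\rho_i,b_ix\}=\rho_ix/\min\{x,r_i\}$. Then $n\in\Eq$ if
and only if $\Lambda_i(n)=g_i(x_i(n))$ for all $i$. The equation
$\Lambda_i=g_i(x_i)$ says that $\Lambda_i\ge\rho_i$ and
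$x_i\le\Lambda_i/b_i$, with at least one equality. Put $p_i=U_i'(x_i)$. By
(\ref{opt}), the equilibrium points correspond one-to-one, through
$n_i=\Lambda_i/(U_i')^{-1}(p_i)$, to the pairs $(\Lambda,p)$ such that
\begin{equation}\label{kkt}
\rho\le\Lambda\in K,\qquad p\in N(\Lambda),\qquad
p_i\ge U_i'(\Lambda_i/b_i)\ \mbox{ with equality if }\Lambda_i>\rho_i .
\end{equation}
Note that such a $p_i$ is in the range of $U_i'$, as $U_i'(0+)=\infty$. If
$\rho\notin K$ there is no such pair. If $\rho\in K$, then (\ref{kkt}) are the
Karush--Kuhn--Tucker conditions of (\ref{prog}), the multiplier of
$\Lambda_i\ge\rho_i$ being $p_i-U_i'(\Lambda_i/b_i)$. The objective is concave
and the constraints are linear, so these conditions are necessary and
sufficient. Thus (\ref{kkt}) has a solution, and its solutions are the pairs
$(\hat\Lambda,p)$ with $p\in\Pp$. The correspondence is continuous in both
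directions. Finally, $x_i>r_i$ is equivalent to $g_i(x_i)>\rho_i$.

2.~The recession cone of $\Pp$ consists of the $d\in N(\hat\Lambda)$ that
vanish on $I^*$. Such a $d$ has $d\cdot\rho=d\cdot\hat\Lambda$, and so lies in
$N(\rho)$. Conversely, if $d\in N(\rho)$, then $d\ge0$ and
$d\cdot\rho\le d\cdot\hat\Lambda\le d\cdot\rho$, so $d$ vanishes on $I^*$ and
lies in $N(\hat\Lambda)$. Hence $\Pp$ is bounded if and only if
$N(\rho)=\{0\}$, that is, if and only if $\rho$ is stable.

3.~The vector $\hat\Lambda$ is efficient. If $\Pp$ contains two points $p$ and
$p'$, then $d=p-p'$ shows that $\rho$ is degenerate.

Conversely, let $\Lambda$ and $d$ witness degeneracy. Being efficient,
$\Lambda$ maximizes $\sum_i\Lambda_i'$ over
$\{\Lambda'\in K:\Lambda'\ge\Lambda\}$. The optimality conditions of this
linear program give $p^0\in N(\Lambda)$ with all $p_i^0\ge1$. Write $d=p-p'$
with $p,p'\in N(\Lambda)$. After adding a large multiple of $p^0$ to both, we
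have $p_i=U_i'(x_i)$ and $p_i'=U_i'(x_i')$ for some $x_i,x_i'>0$, and
$x_i=x_i'$ whenever $\Lambda_i>\rho_i$. Choose
$r_i:=\rho_i\max\{x_i,x_i'\}/\Lambda_i$. Then
$\Lambda_i/b_i=\max\{x_i,x_i'\}$, so $(\Lambda,p)$ and $(\Lambda,p')$ both
satisfy (\ref{kkt}), and there are two equilibrium points.

For the last claim, consider the pairs $(\Phi,Z)$ of a face $\Phi$ of $K$ and
a set $Z\subseteq I$ for which some non-zero linear form in the coordinates
$Z$ is constant on $\Phi$. There are finitely many. For each, fix one such
form, and take its level hyperplane through $\Phi$. If $\Lambda$ and $d$
witness degeneracy, let $\Phi$ be the smallest face containing $\Lambda$, and
$Z=\{i:\Lambda_i=\rho_i\}$. Every element of $N(\Lambda)$, and hence $d$, is
constant on $\Phi$, so $(\Phi,Z)$ is one of our pairs. Its hyperplane contains
$\Lambda$, and therefore $\rho$, which agrees with $\Lambda$ on $Z$.
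\end{proof}

\section{Convergence to equilibrium}

Having found the equilibrium points, we now show that they describe the
long-run behavior of the fluid model from any initial state.

\begin{theorem}\label{thmconv}
Consider a network with arbitrary routes, utilities satisfying (\ref{U}), flow
sizes with finite mean, and a stable load. Let $n$ be any solution.
\begin{enumerate}
\item As $t\to\infty$,
\[
{\rm dist}(n(t),\Eq)\to0,\qquad\Lambda(n(t))\to\hat\Lambda,\qquad
\sup_{y\ge0}\big|\zeta_i^t(y)-n_i(t)\Fe_i(y)\big|\to0 .
\]
In particular, if $\rho$ is not degenerate, then $n(t)$ converges to the
unique equilibrium point.
\item If $\E B_i^2<\infty$ and $\int_0^\infty\zeta_i<\infty$ for all $i$, then
$n(t)$ converges to a point $n(\infty)\in\Eq$, whether or not $\rho$ is
degenerate.
\item In the Markovian case (\ref{ode}) there are $c,M>0$, which may depend on
the solution, such that $|n(t)-n(\infty)|\le Me^{-ct}$ for all $t$.
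\end{enumerate}
\end{theorem}

As flow sizes need not have a density, we differentiate with the help of the
following lemma, which is proved in the appendix.

\begin{lemma}\label{lemdiff}
Let $S\in C^1(\R_+)$ with $S(0)=0$ and $s:=S'>0$, let $w$ be continuous on
$\R_+$, and let $Y$ be a positive random variable. For $0\le y\le S(t)$ put
$w^y(t):=w(S^{-1}(S(t)-y))$. Then
\[
t\mapsto\int_0^t\mathbb{P}\big(Y>S(t)-S(\tau)\big)\,w(\tau)s(\tau)\,d\tau
\]
is locally Lipschitz, and its derivative is
$s(t)\big(w(t)-\E[w^Y(t);\,Y\le S(t)]\big)$ almost everywhere.
\end{lemma}

Along a solution we abbreviate $x_i=x_i(n(t))$, $s_i=s_i(n(t))$ and
$\Lambda_i=\Lambda_i(n(t))$, and we write $s_i(\tau)$ for $s_i(n(\tau))$.
Further,
\[
p_i:=U_i'(x_i),\qquad \xi_i:=\rho_i-n_is_i,\qquad
z_i:=\zeta_i(S_i),\qquad \ell_i:=n_i-z_i .
\]
In the notation of the lemma, with $S=S_i$, the quantity $s_i^y(t)$ is the
rate that was in force at the arrival of a flow which has received service $y$
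by time $t$. The letters $c$ and $M$ denote positive constants that do not
depend on $t$, and may change from line to line. A change of variables gives
the identity
\begin{equation}\label{mass}
\lambda_i\int_0^t\Fb_i(y+S_i(t)-S_i(\tau))\,s_i(\tau)\,d\tau
=\rho_i\big(\Fe_i(y)-\Fe_i(y+S_i(t))\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thmconv}]
By Lemma \ref{lemex} we may restart at time $1$, and so assume that $n(0)$ is
strictly positive. As $s_i\le r_i$, we have
$n_i(t)\ge\lambda_i\int_0^t\Fb_i(r_i\tau)\,d\tau$. Hence $\inf_tn_i(t)>0$, and
since $K$ is bounded, $x_i\le\bar x$ for some constant $\bar x$. The proof has
four steps:
\begin{enumerate}
\item[(i)] a Lyapunov functional shows that the solution is bounded;
\item[(ii)] its dissipation is finite, which yields part 1;
\item[(iii)] a second functional rules out two different limit points;
\item[(iv)] an error bound gives the exponential rate.
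\end{enumerate}

\noindent(i)~By stability there is a $\delta>0$ with
$\rho+\delta n(0)+\delta{\bf1}\in K$, where ${\bf1}=(1,\dots,1)$. Define
\[
V(t):=W(n(t))-\sum_i\Big(U_i(\delta)z_i(t)
+\lambda_i\int_0^t\Fb_i(S_i(t)-S_i(\tau))\,U_i(s_i(\tau))\,d\tau\Big).
\]
Thus we subtract from the total utility, for each flow present, the utility of
the rate at which it started. The initial flows are assigned the fictitious
rate $\delta$.

We first show that $V$ dominates the prices. Insert (\ref{fluid}) in
$W=\sum_in_iU_i(x_i)$, and use $U_i(x_i)-U_i(v)\ge p_i(x_i-v)$ and
(\ref{mass}) with $y=0$. This gives
\begin{equation}\label{lower}
V\ \ge\ \sum_ip_i(\Lambda_i-\delta z_i-\rho_i)
\ \ge\ p\cdot(\Lambda-\delta n(0)-\rho)\ \ge\ \delta\sum_ip_i ,
\end{equation}
where the last step uses $p\in N(\Lambda)$ and the choice of $\delta$.

Next we differentiate. The function $z_i$ is continuous and non-increasing. By
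Lemma \ref{lemdiff} with $w=1/s_i$, the function $\ell_i$ is locally Lipschitz
and
\begin{equation}\label{ell}
\ell_i'=\lambda_i\big(1-\E[s_i/s_i^{B_i};B_i\le S_i]\big)
=\lambda_i\Fb_i(S_i)+\lambda_i\,\E\big[1-s_i/s_i^{B_i};\,B_i\le S_i\big].
\end{equation}
Apply Lemma \ref{lemdiff} also with $w=U_i(s_i)/s_i$, and put
$\psi_i(x,v):=(h_i(x)-U_i(v))/v$. Lemma \ref{lemreg} and the chain rule for
continuous functions of locally bounded variation give
\begin{equation}\label{dV}
dV=\sum_i\big(h_i(x_i)-U_i(\delta)\big)\,dz_i
+\sum_i\lambda_is_i\Big(\psi_i(x_i,s_i)
-\E\big[\psi_i(x_i,s_i^{B_i});B_i\le S_i\big]\Big)dt .
\end{equation}
The key observation is that the truncated rate $s_i$ minimizes
$\psi_i(x_i,\cdot)$ over $(0,r_i]$. Indeed,
$\partial\psi_i/\partial v=(h_i(v)-h_i(x))/v^2$. With
\[
D_i(s,v):=\int_s^v\frac{h_i(u)-h_i(s)}{u^2}\,du\ \ge0
\]
we therefore have, for $v\in(0,r_i]$,
\begin{equation}\label{key}
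\psi_i(x_i,v)-\psi_i(x_i,s_i)
=D_i(s_i,v)+\big(h_i(x_i)-h_i(s_i)\big)\Big(\frac1v-\frac1{s_i}\Big)
\ \ge\ D_i(s_i,v),
\end{equation}
because either $x_i=s_i$, or $x_i>s_i=r_i\ge v$. In particular
$\psi_i(x_i,s_i)\le\psi_i(x_i,r_i)\le\psi_i(\bar x,r_i)\le M$. Concavity and
(\ref{lower}) also give $U_i(\delta)-h_i(x_i)\le\delta p_i\le V$. Put
\[
A(t):=\sum_i\big(z_i(0)-z_i(t)\big),\qquad
\Ds:=\sum_i\lambda_is_i\,\E\big[D_i(s_i,s_i^{B_i});B_i\le S_i\big]\ge0 .
\]
Then (\ref{dV}) and (\ref{key}) yield
\[
dV\le V\,dA+M\sum_i\lambda_is_i\Fb_i(S_i)\,dt-\Ds\,dt .
\]
Multiply by $e^{-A}$ and integrate. Since $0\le A\le|n(0)|$, $V\ge0$ and
$\lambda_i\int_0^\infty s_i\Fb_i(S_i)\,dt\le\rho_i$, we obtain
\begin{equation}\label{energy}
V(t)+\int_0^t\Ds(\tau)\,d\tau\le e^{|n(0)|}\big(V(0)+M|\rho|\big)
\qquad\mbox{for all }t .
\end{equation}
By (\ref{lower}) the prices are bounded. As $U_i'(0+)=\infty$, the rates $x_i$
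are bounded away from zero, and so $n_i=\Lambda_i/x_i$ is bounded. Thus $n(t)$
stays in a compact box in $(0,\infty)^I$, which we take large enough to
contain $\Eq$. On this box $x(\cdot)$ and $s(\cdot)$ are Lipschitz, and
$s_i\ge c$.

\vb

\noindent(ii)~Since $h_i'$ is continuous and positive,
$D_i(s,v)\ge c(v-s)^2$ for the rates that occur. By (\ref{ell}) and Jensen's
inequality, $\ell_i'(t)^2\le M(\Fb_i(ct)+\Ds(t))$. So
$\ell_i'\in L^2(\R_+)$ by (\ref{energy}). Let
$\Delta(t,\tau):=|n(t)-n(t-\tau)|$ for $\tau\le t$, and $\Delta(t,\tau):=0$
otherwise. This function is bounded, and for $\tau\le t$
\[
\Delta(t,\tau)\le A(t)-A(t-\tau)+\int_{t-\tau}^t|\ell'| .
\]
As $A$ is non-decreasing and bounded,
$\int_\tau^\infty(A(t)-A(t-\tau))^2dt\le A(\infty)^2\tau$. Consequently, for
every $\tau\ge0$ and with $M$ independent of $\tau$,
\begin{equation}\label{slow}
\lim_{t\to\infty}\Delta(t,\tau)=0,\qquad
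\|\Delta(\cdot,\tau)\|_{L^2}\le M(1+\tau).
\end{equation}
Subtracting (\ref{mass}) from $s_i(t)\zeta_i^t(y)$, we find
\begin{equation}\label{profile}
\sup_{y\ge0}\big|s_i(t)\zeta_i^t(y)-\rho_i\Fe_i(y)\big|
\le r_i\zeta_i(ct)+\rho_i\Fe_i(ct)
+M\int_0^\infty\Fb_i(c\tau)\Delta(t,\tau)\,d\tau .
\end{equation}
The right-hand side tends to zero by dominated convergence. Taking $y=0$ shows
that it bounds $|\xi_i(t)|$. Hence every limit point of $n(t)$ lies in $\Eq$.
The other claims of part 1 follow from Theorem~\ref{thmeq} and from
(\ref{profile}), in which $\rho_i=n_is_i+\xi_i$.

\vb

\noindent(iii)~Under the assumptions of part 2, $\zeta_i$ and $\Fe_i$ are
bounded and integrable, and $\int_0^\infty(1+\tau)\Fb_i(c\tau)\,d\tau<\infty$.
By (\ref{slow}), (\ref{profile}) and Minkowski's inequality,
$\xi_i\in L^2(\R_+)$.

Put $\theta_i:=x_i/s_i=\max\{1,x_i/r_i\}$ and $q_i:=U_i'(s_i)$. Let
$\hat n\in\Eq$, and mark the values at $\hat n$ with a hat. Since
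$\{s_i,r_i\theta_i\}=\{x_i,r_i\}$,
\begin{equation}\label{split}
p_i-\hat p_i=(q_i-\hat q_i)
+\big(U_i'(r_i\theta_i)-U_i'(r_i\hat\theta_i)\big).
\end{equation}
As functions of $x_i$, the quantity $q_i$ is non-increasing and $\theta_i$ is
non-decreasing. So (\ref{split}) and $U_i''<0$ give
$(p_i-\hat p_i)(\theta_i-\hat\theta_i)\le-c(\theta_i-\hat\theta_i)^2$. From
$p\in N(\Lambda)$ and $\hat p\in N(\hat\Lambda)$ we get
$(p-\hat p)\cdot(\Lambda-\hat\Lambda)\ge0$. Here
$\Lambda_i-\hat\Lambda_i=n_is_i(\theta_i-\hat\theta_i)-\hat\theta_i\xi_i$, and
therefore
\begin{equation}\label{mono}
\sum_i\hat\theta_i(p_i-\hat p_i)\xi_i\le-c\,|\theta-\hat\theta|^2,
\end{equation}
with the same $c$ for all $\hat n\in\Eq$. Using (\ref{split}) once more,
\begin{equation}\label{almost}
\sum_i\hat\theta_i(q_i-\hat q_i)\xi_i
\le-c\,|\theta-\hat\theta|^2+M|\theta-\hat\theta|\,|\xi|\le M|\xi|^2 .
\end{equation}

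Now let $\hat n$ be a limit point of $n(t)$. The function
$G_i(u):=\int_{1/\hat s_i}^u(U_i'(1/v)-\hat q_i)\,dv$ is strictly convex and
non-negative, and vanishes only at $1/\hat s_i$. Define
\[
H(t):=\sum_i\hat\theta_i\rho_i\int_0^t
\Fe_i(S_i(t)-S_i(\tau))\,G_i(1/s_i(\tau))\,s_i(\tau)\,d\tau\ \ge0 .
\]
Let $Y_i$ have density $\mu_i\Fb_i$, so that its tail is $\Fe_i$. Put
$u_i:=1/s_i^{Y_i}$ if $Y_i\le S_i$, and $u_i:=1/\hat s_i$ otherwise. A change
of variables shows that $\rho_i\E u_i=\ell_i+\hat n_i\Fe_i(S_i)$. By Lemma
\ref{lemdiff}, convexity of $G_i$, and (\ref{almost}), almost everywhere
\begin{align*}
H'&=\sum_i\hat\theta_i\rho_is_i\big(G_i(1/s_i)-\E G_i(u_i)\big)
\le\sum_i\hat\theta_i(q_i-\hat q_i)\big(\rho_i-s_i\rho_i\E u_i\big)\\
&=\sum_i\hat\theta_i(q_i-\hat q_i)
\big(\xi_i+s_iz_i-s_i\hat n_i\Fe_i(S_i)\big)
\le M|\xi|^2+M\sum_i\big(\zeta_i(ct)+\Fe_i(ct)\big).
\end{align*}
The last expression is integrable and $H\ge0$, so $H(t)$ has a limit.

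Suppose $t_k\to\infty$ and $n(t_k)\to\tilde n$, and let $\tilde s=s(\tilde n)$.
By (\ref{slow}), for every $\tau$ we have $n(t_k-\tau)\to\tilde n$, and hence
$S_i(t_k)-S_i(t_k-\tau)\to\tilde s_i\tau$. Dominated convergence, with
majorant $M\Fe_i(c\tau)$, gives
\[
\lim_{t\to\infty}H(t)=\sum_i\hat\theta_i\rho_i\,G_i(1/\tilde s_i)\,\E Y_i .
\]
The choice $\tilde n=\hat n$ shows that this limit is zero. So every limit
point $\tilde n$ has $\tilde s=\hat s$. As it lies in $\Eq$, we conclude that
$\tilde n_i=\rho_i/\hat s_i=\hat n_i$. This proves part 2.

\vb

\noindent(iv)~In the Markovian case $n_i'=\mu_i\xi_i$, and part 2 applies.
Take $t$ so large that $x_i>r_i$ for $i\in I^*$ and that
$N(\Lambda)\subseteq N(\hat\Lambda)$. The latter is possible because $K$ is a
polytope and $\Lambda\to\hat\Lambda$. The vector
$\hat\theta=(\hat\Lambda_i/\rho_i)_i$ is the same for all equilibrium points,
and $a_i=U_i'(r_i\hat\theta_i)$. Moreover $p_i\ge U_i'(r_i\theta_i)$, with
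equality on $I^*$. Thus $p$ violates the linear constraints that define $\Pp$
by at most $M|\theta-\hat\theta|$.

Hoffman's theorem \cite{Hof} states that the distance to the solution set of a
fixed, consistent, finite system of linear inequalities is at most a constant
times the largest violation. So there is a $\hat p\in\Pp$, depending on $t$,
with $|p-\hat p|\le M|\theta-\hat\theta|$. Let $\hat n$ be the corresponding
equilibrium point. Then (\ref{mono}) gives $|\theta-\hat\theta|\le M|\xi|$,
whence $|x-\hat x|\le M|p-\hat p|\le M|\xi|$. Since $n_i=(\rho_i-\xi_i)/s_i$,
\begin{equation}\label{error}
|n-\hat n|\le M|\xi| .
\end{equation}

We have $n_i'\ge\mu_ir_i(b_i-n_i)$, with equality for $i\in I^*$ and $t$
large. Hence $b_i-n_i\le Me^{-ct}$ for all $i$, and $|n_i-b_i|\le Me^{-ct}$
for $i\in I^*$. Let $\Psi(n):=W(n)-\sum_in_iU_i(\rho_i/n_i)$; for $U_i=\log$
this is the function of \cite{Mas}. Its partial derivatives
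$h_i(x_i)-h_i(\rho_i/n_i)$ are Lipschitz on our box, and
\begin{equation}\label{dPsi}
\frac{d\Psi}{dt}=\sum_i\mu_i\xi_i\big(h_i(s_i)-h_i(\rho_i/n_i)\big)
+\sum_i\mu_i\xi_i\big(h_i(x_i)-h_i(s_i)\big)\le-c|\xi|^2+Me^{-ct}.
\end{equation}
For the first sum we used $s_i-\rho_i/n_i=-\xi_i/n_i$. In the second, the
bracket is bounded and non-negative, and it vanishes unless $s_i=r_i$, in
which case $\xi_i=r_i(b_i-n_i)$.

On $\Eq$ we have $\hat n_i=b_i$ for $i\in I^*$, and
$\partial\Psi/\partial n_i=0$ for $i\notin I^*$. Any two points of $\Eq$ are
joined by a $C^1$ path in $\Eq$, the image of a segment in $\Pp$. So $\Psi$
has a constant value $\hat\Psi$ on $\Eq$. Taylor's formula at $\hat n$ and
(\ref{error}) give $\Psi(n)-\hat\Psi\le Me^{-ct}+M|\xi|^2$. Let
$T(t):=\int_t^\infty|\xi|^2$. Integrating (\ref{dPsi}) from $t$ to infinity we
find
\[
T(t)\le M\big(-T'(t)+e^{-ct}\big)
\]
for large $t$, so $T$ decays exponentially. By the Cauchy--Schwarz inequality,
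$|n(t)-n(\infty)|\le M\sum_{k\ge0}T(t+k)^{1/2}$, and part 3 follows.
\end{proof}

\section{Networks with routes of length one}

We now specialize to the networks of \cite{LM}, where the polyhedron $\Pp$ has
a combinatorial description. One such network will also show why part 2 of
Theorem \ref{thmconv} has moment conditions.

\subsection{Finding all equilibrium points}

Let $J(i)$ be the set of resources that type $i$ can use, and discard the
resources that no type can use. Write $J(I'):=\bigcup_{i\in I'}J(i)$,
$C(J'):=\sum_{j\in J'}C_j$ and $\Lambda(I'):=\sum_{i\in I'}\Lambda_i$. By the
max-flow min-cut theorem, $\Lambda\ge0$ lies in $K$ if and only if
$\Lambda(I')\le C(J(I'))$ for all $I'\subseteq I$; see \cite[Lemma~A.1]{LM}.
Call $I'$ {\it tight} if equality holds.

A non-empty set $J'$ is {\it connected} if any two of its resources are linked
by a chain in $J'$ whose consecutive members can be used by a common type.
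Besides stability, \cite[Theorem~5.1]{LM} assumes that for all connected $J'$
\begin{equation}\label{LMcond}
\rho(I')\ne C(J')\quad\mbox{whenever}\quad
\{i:J(i)\subseteq J'\}\subseteq I'\subseteq\{i:J(i)\cap J'\ne\emptyset\}.
\end{equation}
The procedure in part 1 below is in essence the algorithm of that theorem.
What we add is that it remains valid without (\ref{LMcond}), and that all
equilibrium points can be read off from its output.

\begin{corollary}\label{corone}
Suppose that all routes have length one, that $U_i=U$ for all $i$, and that
$\rho$ is stable.
\begin{enumerate}
\item Let $v$ increase from $0$, and set $\Lambda_i=\max\{\rho_i,b_iv\}$ until
$i$ first belongs to a tight set; from then on keep $\Lambda_i$ frozen. After
at most $|I|$ freezing steps this procedure ends, with $\Lambda=\hat\Lambda$.
\item Fix a split of $\hat\Lambda$. Write $i\to k$ if $\hat\Lambda_k^j>0$ for
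some $j\in J(i)$, and let $\preceq$ be the reflexive transitive closure of
$\to$. Then
\[
\Pp=\{p\ge a:\ p_i=a_i\mbox{ for }i\in I^*,\ \
p_i\le p_k\mbox{ for }i\preceq k\}.
\]
Its least and greatest elements are
$\underline p_k=\max\{a_i:i\preceq k\}$ and
$\overline p_k=\min\{a_i:i\in I^*,\,k\preceq i\}$. The equilibrium point is
unique if and only if $\underline p=\overline p$.
\item Condition (\ref{LMcond}) implies that $\rho$ is not degenerate. The
converse is false.
\end{enumerate}
\end{corollary}

\begin{proof}
1.~The vector $\Lambda$ stays in $K$, every type is eventually frozen, and
each step freezes at least one type. If $I'$ and $I''$ are tight, then so is
their union, since
\[
\Lambda(I'\cup I'')\ge C(J(I'))+C(J(I''))-C(J(I')\cap J(I''))
=C(J(I'\cup I'')).
\]
Let $v_1<\dots<v_m$ be the values at which types are frozen, and let $x_i$ be
the value at which $i$ is frozen. The sets $\{i:x_i\le v_k\}$ are unions of
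tight sets. So they are tight for the final $\Lambda$, and their indicator
vectors lie in $N(\Lambda)$. As $U'$ is positive and decreasing,
$p=(U'(x_i))_i$ is a non-negative combination of these vectors. Since
$\Lambda_i=g_i(x_i)$, the pair $(\Lambda,p)$ satisfies (\ref{kkt}).

2.~Let $\Lambda\ge\rho$ be any efficient vector, and define $\to$ from a split
of it. Efficiency forces every resource to be saturated. We claim that
\begin{equation}\label{cone}
N(\Lambda)=\{p\ge0:\ p_i\le p_k\mbox{ whenever }i\to k\}.
\end{equation}
If $i\to k$, then a little bandwidth can be moved from $k$ to $i$, which shows
one inclusion. For the other, take $p$ in the right-hand side and put
$\pi_j:=\max\{p_i:j\in J(i)\}$. Then $\pi_j=p_k$ whenever $\Lambda_k^j>0$, so
$p\cdot\Lambda'\le\pi\cdot C=p\cdot\Lambda$ for all $\Lambda'\in K$.

This gives the formula for $\Pp$. The set $\{i:k\preceq i\}$ meets $I^*$, as
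otherwise its indicator vector would be a recession direction of the bounded
set $\Pp$. So $\overline p$ is finite. Both $\underline p$ and $\overline p$
respect $\preceq$. Any $p$ in the non-empty set $\Pp$ satisfies
$a\le\underline p\le p\le\overline p$, and $\overline p\le a$ on $I^*$. Hence
both vectors lie in $\Pp$.

3.~Let $\Lambda\ge\rho$ be efficient, fix a split, and let $(I',J')$ be a
component of the bipartite graph with edges $\{ij:\Lambda_i^j>0\}$. This pair
is of the form considered in (\ref{LMcond}), and $\Lambda(I')=C(J')$. So $I'$
contains a type with $\Lambda_i>\rho_i$. By (\ref{cone}), every $d$ in the
span of $N(\Lambda)$ is constant on each such $I'$. If $d$ vanishes wherever
$\Lambda_i>\rho_i$, then $d=0$.

For the converse, take two types that can both use two resources, with
$C=(1,2)$ and $\rho=(1,1)$. Then (\ref{LMcond}) fails because $\rho_1=C_1$.
But $K=\{\Lambda\ge0:\Lambda_1+\Lambda_2\le3\}$, and $\rho$ is not degenerate.
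\end{proof}

\subsection{An oscillating solution}

Consider two types with $J(1)=\{1\}$ and $J(2)=\{1,2\}$, and take $C=(2,1)$,
$\rho=(1,1)$, $r=(1,4)$ and $U_i=\log$. Then
$K=\{\Lambda\ge0:\Lambda_1\le2,\ \Lambda_1+\Lambda_2\le3\}$, and $\rho$ is
stable. For $u\in[\frac14,\frac12]$, (\ref{opt}) gives $x(1,u)=(2,1/u)$. So
$s(1,u)=(1,1/u)$, and $(1,u)$ is an equilibrium point.

\begin{proposition}\label{proposc}
For every $\beta\in(0,1)$, this network admits flow-size distributions with
$\Fb_i(y)=O(y^{-1-\beta})$, an initial state with $\zeta_i(y)=O(y^{-\beta})$,
and a corresponding solution that does not converge.
\end{proposition}

Thus, in part 2 of Theorem \ref{thmconv}, the second moment of the flow sizes
and the first moment of the initial residual sizes cannot be replaced by
moments of orders $2-\eta$ and $1-\eta$, for any $\eta\in(0,1)$.

\begin{proof}
For type 1 take $\lambda_1=1$ and $\Fb_1(y)=\zeta_1(y)=e^{-y}$. For type 2
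take $\lambda_2=\beta$ and $\Fb_2(y)=(1+y)^{-1-\beta}$, so that
$f(y):=\Fe_2(y)=(1+y)^{-\beta}$. For $0<\epsilon\le\frac18$ let
\[
u(\sigma):=\tfrac38+\epsilon\sin\log(1+\sigma).
\]
Define $S_2$ by $\int_0^{S_2(t)}u=t$, and put $n(t):=(1,u(S_2(t)))$. This
function does not converge. We have $s_1(n)=1$ and $s_2(n)=S_2'$, so
(\ref{fluid}) holds for type 1. For type 2 it reads
$u(\sigma)=\zeta_2(\sigma)-\int_0^\sigma f'(\sigma-y)u(y)\,dy$. After
integration by parts, this becomes
\[
\zeta_2=\tfrac38f+\phi,\qquad
\phi(\sigma):=\int_0^\sigma f(\sigma-y)u'(y)\,dy .
\]
We take this as the definition of $\zeta_2$, and check that it is admissible.
Note that $|u'(\sigma)|\le\epsilon(1+\sigma)^{-1}$ and
$|u''(\sigma)|\le2\epsilon(1+\sigma)^{-2}$. Splitting the integral at
$\sigma/2$ shows that $\phi(\sigma)\to0$, and that
\[
\phi'(\sigma)=f(\sigma/2)u'(\sigma/2)
+\int_0^{\sigma/2}f'(\sigma-y)u'(y)\,dy
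+\int_0^{\sigma/2}f(y)u''(\sigma-y)\,dy .
\]
In absolute value, the three terms are at most
$\epsilon(1+\sigma/2)^{-1-\beta}$ times $1$, $2\beta$ and $2/(1-\beta)$
respectively. For the middle one this follows from the second mean value
theorem, as $|f'|$ is monotone and $u$ varies by at most $2\epsilon$. So
$|\phi'|\le\frac18|f'|$ when $\epsilon$ is small. Then $\zeta_2$ decreases to
zero, and $\zeta_2\le\frac12f$.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proofs related to Section 2}

\begin{proof}[Proof of Lemma \ref{lemreg}]
The objective $\Gamma(n,\Lambda)$ of (\ref{num}) is jointly continuous with
values in $[-\infty,\infty)$. As $K$ is compact and the maximizer is unique,
$\Lambda(\cdot)$ is continuous. So if $n$ and $n'$ range over a compact box in
$(0,\infty)^I$, then $\Lambda=\Lambda(n)$ and $\Lambda'=\Lambda(n')$ range
over a compact subset of $(0,\infty)^I$. Let $\nabla$ be the gradient in the
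second argument. By (\ref{opt}),
$(\nabla\Gamma(n,\Lambda)-\nabla\Gamma(n',\Lambda'))\cdot(\Lambda-\Lambda')
\ge0$. Together with (\ref{U}) this gives
\begin{align*}
c|\Lambda-\Lambda'|^2
&\le\big(\nabla\Gamma(n,\Lambda')-\nabla\Gamma(n,\Lambda)\big)
\cdot(\Lambda-\Lambda')\\
&\le\big(\nabla\Gamma(n,\Lambda')-\nabla\Gamma(n',\Lambda')\big)
\cdot(\Lambda-\Lambda')\le M|n-n'|\,|\Lambda-\Lambda'| ,
\end{align*}
which is the Lipschitz property. The formula for the derivative of $W$ follows
from
\[
\Gamma(n',\Lambda)-\Gamma(n,\Lambda)\le W(n')-W(n)
\le\Gamma(n',\Lambda')-\Gamma(n,\Lambda')
\]
and $\partial\Gamma/\partial n_i=h_i(\Lambda_i/n_i)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemex}]
For $t>0$ consider the box
\[
Q(t):=\prod_i\Big[\lambda_i\int_0^t\Fb_i(r_i\tau)\,d\tau,\
\zeta_i(0)+\lambda_it\Big]\subset(0,\infty)^I .
\]
The function $\kappa(t):=\min_i\min_{n\in Q(t)}s_i(n)$ is positive and
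continuous. Let $\mathscr S$ be the set of functions $S:\R_+\to\R^I$ with
$S(0)=0$ and
\[
\int_t^{t'}\kappa\le S_i(t')-S_i(t)\le r_i(t'-t)\qquad(t\le t').
\]
This set is non-empty, convex, and compact for locally uniform convergence.
For $S\in\mathscr S$, the first equation of (\ref{fluid}) defines a function
$n$ with $n(t)\in Q(t)$ for $t>0$. Each $S_i$ is strictly increasing and
$\Fb_i$ has countably many jumps, so by dominated convergence $n(t)$ is
jointly continuous in $(S,t)$. Hence $S\mapsto\int_0^{\,\cdot}s(n(\tau))\,d\tau$
maps $\mathscr S$ continuously into itself. The Schauder--Tychonoff theorem
gives a fixed point, which yields a solution.

The same dominated convergence argument shows that $\zeta_i^t$ is continuous
and vanishes at infinity. It is non-increasing, and its integral is at most
$\int_0^\infty\zeta_i+\rho_it$. Splitting the integral in (\ref{fluid}) at
time $t$ shows that $n(t+\cdot)$ is a solution for $\zeta^t$.
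\end{proof}

\subsection{Proofs related to Section 4}

\begin{proof}[Proof of Lemma \ref{lemdiff}]
Let $\tilde w:=w\circ S^{-1}$, extended by zero to the negative half-line. By
the substitution $\sigma=S(\tau)$ and Fubini's theorem, the function in the
lemma equals
\begin{align*}
\E\int_{S(t)-Y}^{S(t)}\tilde w(\sigma)\,d\sigma
&=\int_0^{S(t)}\big(\tilde w(\sigma)-\E\,\tilde w(\sigma-Y)\big)\,d\sigma\\
&=\int_0^ts(\tau)\big(w(\tau)-\E[w^Y(\tau);Y\le S(\tau)]\big)\,d\tau .
\end{align*}
The last integrand is locally bounded.
\end{proof}

\end{document}
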